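# Exponential-family embedding near the boundary of the parameter space: the polynomial-time rate and a threshold at Zipf's law

Claude

*Autonomous unpublished manuscript*

## Abstract

The eSVD of Lin, Lei and Roeder embeds cells and genes by fitting a low-rank matrix of natural parameters. In the negative binomial (canonical link), exponential and curved Gaussian families, the parameter ranges over a half-line, and highly expressed entries lie near its endpoint. In this article, we determine the computational cost of approaching that endpoint. We consider $n\times n$ data from a correctly specified random dot product model of fixed dimension $k$, with bounded and well-conditioned latent vectors. Maximum likelihood has average squared Hellinger error $O(\log n/n)$, however close the parameters are to the boundary. We give a polynomial-time estimator whose error is $1/n+\pi$ up to logarithms, where $\pi$ is a smoothed fraction of the entries whose mean exceeds $n$.

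We then prove a matching lower bound. If $k\ge16$ and $\mathrm{NP}\not\subset\mathrm{P/poly}$, no polynomial-time estimator that returns a $k$-dimensional embedding improves this worst-case rate by any power of $n$. Under the same conditions, when the mean expression has tail index $\alpha$, the optimal rate exponent is attainable in polynomial time if and only if $\alpha\ge1$, the index of Zipf's law.

Keywords: *gene expression, matrix factorization, random dot product model, statistical-computational gap*

## 1 Introduction

A marker gene can be expressed orders of magnitude more strongly in a few cells than in all the others, and an embedding of single-cell data should reproduce such fold changes. The eSVD (Lin et al., 2020) addresses this by giving the expression of gene $j$ in cell $i$ an exponential-family distribution with parameter $\theta_{ij}=X_i^\top Y_j$. Its authors use the curved Gaussian family in their main data analysis and the negative binomial family in their main simulations. In both, $\theta_{ij}$ lies on a half-line and the mean is of order $1/|\theta_{ij}|$. The highly expressed entries are therefore those for which the inner product nearly vanishes.

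The curved Gaussian guarantee of Lin et al. keeps all inner products a fixed distance from zero. It also assumes an accurate initialization, and they leave open when one is available. They report that the projection used by their own initialization sometimes fails to converge. We ask whether the difficulty near the boundary belongs to their algorithm or to the problem.

In this article, we show that it belongs to the problem, and we determine its size. Consider $n$ cells and $n$ genes with bounded, well-conditioned latent vectors of fixed dimension $k$, and let $\pi=\mathbb E\min\{1,(n\theta_{ij})^{-2}\}$. Up to factors $n^{o(1)}$, the worst-case Hellinger error of the best $k$-dimensional embedding is
$$
\frac1n\quad\text{with unlimited computation},\qquad\qquad \frac1n+\pi\quad\text{in polynomial time}.
$$
The lower bound in the second statement requires $k\ge16$ and $\mathrm{NP}\not\subset\mathrm{P/poly}$. It holds for fully observed data drawn from the model and uses no average-case conjecture. It does not cover estimators that use more than $k$ dimensions.

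Section 2 explains informally why the scale $1/n$ appears. Section 3 states the model and reviews earlier work. Section 4 describes our estimator, which needs no initialization assumption and no resampling. Section 5 presents the theory, and Section 6 lists what remains open. The proofs are in the appendices.

## 2 Preliminary analysis

Suppose each cell has a position $s_i\in[0,1]^q$, and each gene peaks at a position $s_j'$. The matrix $\theta_{ij}=\|s_i-s_j'\|^2+\xi$ has rank at most $q+2$, while the means range from order $1$ to order $1/\xi$. For uniform positions, the fraction of means above $t$ is of order $t^{-q/2}$ when $1\ll t\ll 1/\xi$. Heavy-tailed expression thus arises at fixed rank and with bounded latent vectors.

Two heuristics suggest where the limit lies. The latent vectors can be estimated to accuracy $n^{-1/2}$. Linearizing $X_i^\top Y_j$ around such estimates gives a convex problem with remainder $1/n$, so entries with $\theta_{ij}\gg1/n$ should be tractable.

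In the other direction, moving a few latent vectors by much less than $n^{-1/2}$ is nearly invisible in the data. Yet such movements can decide whether entries with $\theta_{ij}\ll1/n$ are fitted at all. A hard system of quadratic equations can therefore be hidden at this scale.

## 3 Statistical model and background

### 3.1 Statistical model and notion of error

Let $X_1,\dots,X_n\sim G$ and $Y_1,\dots,Y_p\sim H$ be independent vectors in $\mathbb R^k$, and put $\Theta=XY^\top$. Given $\Theta$, the entries $A_{ij}$ are independent with density or mass function $f_{\theta_{ij}}$. We treat the three half-line families of Lin et al., with signs chosen so that $\theta>0$. The function $\ell$ below is the negative log-likelihood, up to terms free of $\theta$.

| Family | Mean | $\ell(a,\theta)$ |
|---|---|---|
| Exponential | $1/\theta$ | $a\theta-\log\theta$ |
| Negative binomial, known $r\ge1$ | $r/(e^\theta-1)$ | $a\theta-r\log(1-e^{-\theta})$ |
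| Curved Gaussian $N(\theta^{-1},(\tau\theta)^{-2})$, known $\tau$ | $1/\theta$ | $\tau^2(a\theta-1)^2/2-\log\theta$ |

**Assumption 3.1** (Bounded, well-conditioned latent vectors). *For a known constant $\kappa\ge1$, almost surely $X_i^\top Y_j>0$, $\|X_i\|\le\kappa$ and $\kappa^{-1}\le\|Y_j\|\le\kappa$. Moreover, $\mathbb E[X_iX_i^\top]\succeq\kappa^{-1}I$ and $\mathbb E[Y_jY_j^\top]\succeq\kappa^{-1}I$.*

No positive lower bound is placed on $\theta_{ij}$, and $G,H$ may depend on $n,p$. The lower bound on $\|Y_j\|$ excludes genes that are highly expressed in every cell, so large means come from cell-gene interactions.

An *embedding estimator* returns $\hat X\in\mathbb R^{n\times k}$ and $\hat Y\in\mathbb R^{p\times k}$ such that $\hat\Theta=\hat X\hat Y^\top$ has positive entries. Its error is
$$
\mathrm{err}(\hat\Theta)=\frac1{np}\sum_{i,j}h^2(\theta_{ij},\hat\theta_{ij}),\qquad h^2(\theta,\theta')=1-\int\sqrt{f_\theta f_{\theta'}}.
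$$
By Lemma B.1, $h^2$ is equivalent to $\min\{1,\log^2(\theta'/\theta)\}$, a truncated squared log fold change. We write $N=np$ and $d=\min\{n,p\}$, and define the *boundary mass*
$$
\pi=\mathbb E\min\{1,(d\,\theta_{ij})^{-2}\}.
$$

### 3.2 Relation to other work on exponential-family embeddings

Convex relaxations were analyzed by Gunasekar et al. (2014), and likelihood maximizers by Wang (2022) and Cui and Xu (2025). Chen and Li (2024) obtain entrywise accuracy through row-wise refinement. The closest algorithmic result is due to Huang and Gu (2026), who prove oracle efficiency for warm-started gradient descent. Their conditions involve the extreme values of the likelihood's curvature, whose ratio is bounded in their main statements. Here the curvature is of order $\theta^{-2}$, and our bounds do not involve its maximum.

Our statistical benchmark uses familiar tools: likelihood-ratio bracketing (Wong and Shen, 1995) and combinatorial dimension bounds for Hellinger loss (Baraud and Chen, 2024). Our contribution is the matching pair of computational bounds.

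### 3.3 Hardness of matrix factorization

Low-rank problems with adversarial weights or missing entries are NP-hard (Peeters, 1996; Gillis and Glineur, 2011; Hardt et al., 2014; Chawin and Haviv, 2025). Those results do not apply here. Every entry is observed, the weights are determined by the unknown low-rank matrix itself, and the data carry information about the solution.

The closest precedent is Zhang et al. (2014). Assuming $\mathrm{NP}\not\subset\mathrm{P/poly}$, they determine the polynomial-time rate for sparse regression among estimators with sparse output. We borrow their ideas of replicating a hard instance and of covering all instances by a sequence of circuits.

We encode arithmetic by collinearities, following von Staudt's construction as used by Mnëv (1988). Representing a point as the intersection of two lines in convex position is akin to the Lawrence extensions of polytope theory (Richter-Gebert, 1996). We need a version that has fixed dimension and is stable under perturbation, and we prove one.

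## 4 Method: linearized eSVD

Lemma B.1 provides a statistic $\varphi(A)\in[0,1]$ whose mean $\psi(\theta)$ has derivative bounded above and away from zero on $[0,\kappa^2]$. Extend $\psi$ to $\mathbb R$ by its tangent lines at the two endpoints, and let $\Psi'=\psi$. Put $Z_{ij}=\varphi(A_{ij})$ and $\delta=\log N/\sqrt d$.

**Initialization.** With $\|\cdot\|_*$ the nuclear norm, compute
$$
\bar\Theta=\operatorname*{argmin}_{T\in\mathbb R^{n\times p}}\ \sum_{i,j}\big[\Psi(T_{ij})-Z_{ij}T_{ij}\big]+3\sqrt{n+p}\,\|T\|_*. \tag{4.1}
$$
Let $\bar Y$ be $\sqrt p$ times the top $k$ right singular vectors of $\bar\Theta$. Then perform one round of alternating minimization:
$$
X_i^0=\operatorname*{argmin}_x\sum_j\big[\Psi(x^\top\bar Y_j)-Z_{ij}x^\top\bar Y_j\big],\qquad
Y_j^0=\operatorname*{argmin}_y\sum_i\big[\Psi(y^\top X_i^0)-Z_{ij}y^\top X_i^0\big]. \tag{4.2}
$$

**Joint update.** Let $\tilde A_{ij}$ be $A_{ij}$ clipped to $[-\delta^{-2},\delta^{-2}]$. Define the affine map
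$$
T(E,F)=X^0Y^{0\top}+EY^{0\top}+X^0F^\top,
$$
and solve the convex program
$$
\min_{E,F}\sum_{i,j}\ell\big(\tilde A_{ij},T_{ij}(E,F)\big)\quad\text{subject to}\quad\|E_i\|\le\delta,\ \ \|F_j\|\le\delta,\ \ T_{ij}(E,F)\ge2\delta^2. \tag{4.3}
$$
Return $\hat X=X^0+E$ and $\hat Y=Y^0+F$. If (4.3) is infeasible, return any valid embedding.

**Remarks about algorithmic design.** Since $\hat\Theta=T+EF^\top$ and $|E_i^\top F_j|\le\delta^2$, the output is positive and has rank at most $k$. No projection onto positive low-rank matrices is needed. Clipping prevents the entries that cannot be resolved from distorting the fit to the others.

The joint linearization is a Gauss–Newton step, as used for least squares by Zilber and Nadler (2022). Inverse-polynomial accuracy suffices in every step, so the estimator runs in polynomial time.

## 5 Statistical theory

Throughout, $c$ and $C$ are positive constants that depend only on $k$, $\kappa$ and the family. The first result shows that the boundary has at most a logarithmic statistical cost.

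**Proposition 5.1.** *Let $\Theta$ be any positive matrix of rank at most $k$. With probability at least $1-1/N$, every positive $\hat\Theta$ of rank at most $k$ with $\sum\ell(A_{ij},\hat\theta_{ij})\le\sum\ell(A_{ij},\theta_{ij})+1$ satisfies $\mathrm{err}(\hat\Theta)\le C\log N/d$.*

**Proposition 5.2.** *Suppose Assumption 3.1 holds, $d\ge\log^3N$, and $N$ is large. With probability at least $1-C/\log N$, the linearized eSVD satisfies*
$$
\mathrm{err}(\hat\Theta)\le C\Big(\frac{\log N}{d}+\pi\log^9N\Big).
$$
*On the same event, there is a matrix $Q$ with $\|Q\|,\|Q^{-1}\|\le C$ such that every row of $\hat X-XQ$ and of $\hat Y-YQ^{-\top}$ has norm at most $2\log N/\sqrt d$.*

For the lower bound we take $n=p$. An embedding estimator *attains exponent $a$* on a sequence of classes of pairs $(G,H)$ if, for all large $n$ and every pair in the class, $\mathbb P(\mathrm{err}\le n^{-a})\ge1/2$. The *statistical exponent* is the supremum of the attainable $a$. The *polynomial-time exponent* is the same supremum over randomized polynomial-time estimators, which read the data to polynomially many bits and return rational matrices.

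**Proposition 5.3.** *For each $k\ge16$ there is a constant $\kappa_0$ with the following property. Fix $\beta\in[0,1)$ and $\varepsilon>0$. Let $\mathcal Q_n(\beta,\varepsilon)$ consist of the pairs satisfying Assumption 3.1 with $\kappa_0$ for which $\theta=X_1^\top Y_1$ obeys*
$$
\theta\ge n^{\beta-2-\varepsilon}\ \text{ a.s.},\qquad \mathbb E[\theta^{-2}\mathbf 1_{\mathcal E^c}]\le\kappa_0\ \text{ for some event }\mathcal E\text{ with }\mathbb P(\mathcal E)\le n^{-\beta}/2 .
$$
*Unless $\mathrm{NP}\subset\mathrm{P/poly}$, no polynomial-time embedding estimator attains exponent $\beta+\varepsilon$ on $\mathcal Q_n(\beta,\varepsilon)$.*

Together, these propositions give the main result.

**Theorem 5.4.** *Fix one of the three families, $k\ge16$, and $\kappa$ large enough in terms of $k$. Let $n=p$ and assume $\mathrm{NP}\not\subset\mathrm{P/poly}$. Among pairs satisfying Assumption 3.1, each class below has statistical exponent $1$.*

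1. *(Exact rate.) For $\beta\in[0,1]$, the class $\{\pi\le n^{-\beta}\}$ has polynomial-time exponent exactly $\beta$.*
2. *(Zipf threshold.) For $\alpha>0$, the class $\{\mathbb P(1/\theta>t)\le\kappa t^{-\alpha}\text{ for all }t\ge1\}$ has polynomial-time exponent $1$ if and only if $\alpha\ge1$. For $\alpha<1$, that exponent lies in $[\alpha,\,2\alpha/(1+\alpha)]$.*
3. *(Dynamic range.) For $\gamma\ge0$, the class $\{\theta\ge n^{-\gamma}\}$ has polynomial-time exponent $1$ if $\gamma\le1/2$, and at most $\max\{2-\gamma,0\}$ if $\gamma>1$.*

**Discussion of the threshold.** The first part says that, in the worst case, an efficient embedding must give up on the entries whose mean exceeds $n$. The second shows that the cutoff $n$ cannot be raised by any power. The critical index $\alpha=1$ is that of Zipf's law, which has been reported for expression levels (Furusawa and Kaneko, 2003). These are worst-case statements, and they do not assert that a particular dataset is hard.

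**Application to the curved Gaussian model.** For $n\asymp p$, Lin et al. obtain mean squared embedding error of order $\sqrt{\log n/n}$. Proposition 5.2 gives squared error $O(\log^2n/n)$ for every cell, up to the unidentifiable linear map. This holds for every $k$ and at any distance from the boundary.

## 6 Discussion

Near the boundary, the eSVD objective remains statistically sound, but the best error available in polynomial time acquires the extra term $\pi$.

Several questions remain. We do not know the exact exponent in Theorem 5.4(2) for $\alpha<1$, or whether exponent $1$ is attainable in Theorem 5.4(3) for $1/2<\gamma\le1$. The lower bound does not address $k<16$, very unequal $n$ and $p$, or embeddings into more than $k$ dimensions. Models with a logarithmic link have no finite boundary and are outside our analysis.

## A Proofs

### A.1 Proof for Proposition 5.1

The proposition is immediate from the following lemma.

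**Lemma A.1.** *Fix a positive matrix $\Theta$ and a set $\mathcal G$ of entries. With probability at least $1-1/N$, every positive $T$ of rank at most $2k$ satisfies*
$$
\sum_{\mathcal G}h^2(\theta_{ij},T_{ij})\le\frac12\sum_{\mathcal G}\big[\ell(A_{ij},T_{ij})-\ell(A_{ij},\theta_{ij})\big]+C(n+p)\log N .
$$

*Proof.* **Step 1:** (Brackets for one entry). Let $\Lambda(t)=\sqrt{f_t(A)/f_\theta(A)}$. We first show that $\mathbb E\sup_t\Lambda(t)\le C$.

For the curved Gaussian, $\sup_tf_t(a)\le C/|a|$, and $\int\sqrt{f_\theta(a)/|a|}\,da$ is finite and independent of $\theta$. For the other two families, the events $\{\Lambda(t)>z\}$ with $t<\theta$ are nested half-lines in $A$, each of probability at most $z^{-2}$. The same holds for $t>\theta$. Hence $\mathbb P(\sup_t\Lambda>z)\le2z^{-2}$, which gives the bound.

Since $\ell$ is convex in $t$, $\Lambda$ is unimodal, so $\mathbb E\int_0^\infty|\Lambda'|\le C$. Partition $(0,\infty)$ into at most $CN$ intervals $I$ with $\mathbb E\int_I|\Lambda'|\le1/N$. As $\mathbb E\Lambda(t)=1-h^2(\theta,t)$,
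$$
\mathbb E\sup_I\Lambda\le\exp\Big(-\sup_{t\in I}h^2(\theta,t)+1/N\Big).
$$

**Step 2:** (Union bound). Each $T=UV^\top$ selects one interval for each entry. The selection is determined by the signs of at most $CN^2$ quadratic polynomials in the $2k(n+p)$ entries of $U$ and $V$. By Fact B.2(a), there are at most $e^{C(n+p)\log N}$ selections. Apply Markov's inequality to $\prod_{\mathcal G}\sup_I\Lambda$ for each selection, and take a union bound. $\square$

### A.2 Proof for Proposition 5.2

With probability $1-O(1/N)$, both empirical second-moment matrices are at least $I/(2\kappa)$. Condition on such $X,Y$, so that $\sigma_k(\Theta)\ge\sqrt N/(2\kappa)$. Each event used in Steps 1–4 fails with probability $O(1/N)$.

**Step 1:** (Initialization). Let $W=Z-\psi(\Theta)$ and $\lambda=3\sqrt{n+p}$. Hoeffding's inequality on $1/4$-nets of the two unit spheres gives $\|W\|_{\rm op}\le\lambda$.

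We follow the usual nuclear-norm argument (Negahban and Wainwright, 2011). Write $\Delta=\bar\Theta-\Theta=\Delta'+\Delta''$, where $\Delta''$ is the component orthogonal to both the row and column spaces of $\Theta$. Then $\Delta'$ has rank at most $2k$, and strong convexity of $\Psi$ gives
$$
c\|\Delta\|_F^2\le\langle W,\Delta\rangle+\lambda(\|\Delta'\|_*-\|\Delta''\|_*)\le2\lambda\sqrt{2k}\,\|\Delta\|_F .
$$
By Fact B.2(b), there is a factorization $\Theta=X^\circ Y^{\circ\top}$ with $Y^{\circ\top}Y^\circ=pI$ and $\|\bar Y-Y^\circ\|_F\le C\sqrt{p/d}$. Here $X^\circ=XQ$ and $Y^\circ=YQ^{-\top}$, where $Q$ is $(Y^\top Y/p)^{1/2}$ times an orthogonal matrix.

The objective defining $X_i^0$ is $cp$-strongly convex. Its gradient at $X_i^\circ$ has norm at most
$$
\Big\|\sum_jY_j^\circ W_{ij}\Big\|+C\sqrt p\,\|\bar Y-Y^\circ\|_F\le C\sqrt{p\log N}+Cp/\sqrt d .
$$
Hoeffding's inequality applies to the first term because that norm does not depend on the orthogonal matrix. Thus $\max_i\|X_i^0-X_i^\circ\|\le C\sqrt{\log N/d}$. The same argument with design $X^0$ gives the same bound for $\max_j\|Y_j^0-Y_j^\circ\|$.

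Both bounds are below $\delta/2$ for large $N$. Once (4.3) is shown to be feasible, this proves the second claim of the proposition.

**Step 2:** (A feasible point near the truth). By positivity, the column means of $\Theta$ satisfy
$$
\bar\theta_j\ge\frac{n^{-1}\sum_i\theta_{ij}^2}{\max_i\theta_{ij}}\ge\frac1{2\kappa^3}.
$$
Let $\bar x$ be the average of the $X_i^\circ$, and let $\rho=8\kappa^3\delta^2$. Put $E_i^\circ=X_i^\circ-X_i^0+\rho\bar x$ and $F_j^\circ=Y_j^\circ-Y_j^0$. These vectors have norm at most $3\delta/4$, and $T^\circ=T(E^\circ,F^\circ)$ satisfies
$$
T_{ij}^\circ-\theta_{ij}=\rho\bar\theta_j-E_i^{\circ\top}F_j^\circ\in[3\delta^2,C\delta^2]. \tag{A.1}
$$
So (4.3) is feasible, with inverse-polynomial slack. Every feasible $T$ has rank at most $2k$ and entries at most $C$.

**Step 3:** (Likelihood of this point). Put $\omega_{ij}=\min\{1,\delta^2/\theta_{ij}\}$, $\Omega=\sum\omega_{ij}^2$ and $\mathcal G=\{(i,j):\theta_{ij}\ge6\delta^2\log N\}$. By Lemma B.1(b), $\theta_{ij}|A_{ij}|\le6\log N$ for all entries, so no entry of $\mathcal G$ is clipped.

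On $\mathcal G$, the ratio $v_{ij}=(T^\circ_{ij}-\theta_{ij})/\theta_{ij}$ satisfies $0\le v_{ij}\le C\omega_{ij}\le C/\log N$. With $S_{ij}=\theta_{ij}\ell'(A_{ij},\theta_{ij})$, Lemma B.1(c) gives
$$
\ell(A_{ij},T_{ij}^\circ)-\ell(A_{ij},\theta_{ij})\le S_{ij}v_{ij}+C\omega_{ij}^2\log^2N .
$$
Since $v$ depends on the data, we bound the linear term uniformly. By (A.1), $T^\circ-\Theta$ belongs to the set of matrices with entries at most $C\delta^2$ in absolute value and with bounded factors of width $k+1$. This set contains an entrywise $N^{-3}$-net of size $e^{C(n+p)\log N}$.

For the ratios $v$ of a fixed net element, Lemma B.1(b) gives $\mathbb E\exp(\sum_{\mathcal G}S_{ij}v_{ij})\le e^{C\Omega}$. Passing to the net changes the sum by at most $1$. A union bound yields
$$
\sum_{\mathcal G}\big[\ell(A_{ij},T_{ij}^\circ)-\ell(A_{ij},\theta_{ij})\big]\le C\Omega\log^2N+C(n+p)\log N. \tag{A.2}
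$$

**Step 4:** (Conclusion). Let $\hat T$ solve (4.3) to within $1$. At most $36\,\Omega\log^2N$ entries lie outside $\mathcal G$. For each of them, $|\tilde A_{ij}|T_{ij}^\circ\le C\log N$, so Lemma B.1(c) gives
$$
\ell(\tilde A_{ij},T_{ij}^\circ)-\ell(\tilde A_{ij},\hat T_{ij})\le C\log^2N .
$$
Combining this with the optimality of $\hat T$, (A.2) and Lemma A.1, and using $h^2\le1$ outside $\mathcal G$,
$$
\sum_{i,j}h^2(\theta_{ij},\hat T_{ij})\le C\Omega\log^4N+C(n+p)\log N .
$$
It remains to pass from $\hat T$ to $\hat\Theta$. If $\hat T_{ij}<\theta_{ij}/e$, then $h^2(\theta_{ij},\hat T_{ij})\ge c$. Otherwise, $|\log(\hat\theta_{ij}/\hat T_{ij})|\le2\delta^2/\hat T_{ij}\le C\omega_{ij}$. In both cases,
$$
h^2(\theta_{ij},\hat\theta_{ij})\le Ch^2(\theta_{ij},\hat T_{ij})+C\omega_{ij}^2 .
$$
Finally, $\mathbb E\Omega\le N\pi\log^4N$ unconditionally, and Markov's inequality completes the proof. $\square$

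### A.3 Proof for Proposition 5.3

We convert a Boolean formula into a planar configuration, and then into a nonnegative matrix. We place many such matrices in one model. An accurate embedding will reveal satisfying assignments, although the data can be simulated without the one we seek.

Take a positive 1-in-3 formula (Fact B.2(c)) with $m$ variables and $m$ clauses. Below, $P$ denotes a quantity bounded by an absolute power of $m$, which may change from line to line. We write the proof for $k=16$. For larger $k$, insert extra coordinates on which the vectors $x_{t,0},x_{t,1},y_{T,0}$ below vanish and $R_s$ is the identity, and let the index $l$ run up to $k$.

#### The planar configuration

Let $\eta=2^{-L}$ with $2\le L\le m$. Introduce real unknowns subject to
$$
o+o=o,\qquad g_0=1,\qquad g_{i+1}+g_{i+1}=g_i\ \ (0\le i<L),\qquad g_Lg_L=w_0,\qquad z_iz_i=w_0\ \ (1\le i\le m).
$$
For the $j$th clause $\{i_1,i_2,i_3\}$, add the equations
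$$
z_{i_1}+z_{i_2}=w_j,\qquad z_{i_3}+g_L=w_j',\qquad w_j+w_j'=o .
$$
A satisfying assignment gives an exact solution in $[-1,1]$, with $z_i=\eta$ for true variables and $z_i=-\eta$ for false ones. The *blank valuation* instead sets $z_i,w_j,w_j'$ $(i,j\ge1)$ to zero and keeps the other values. It is known without solving the formula, and it is within $2\eta$ of every such solution.

In $\mathbb R^3$, take the frame points $e_1,e_2,e_3$ and $f=(1,1,1)$. For each unknown $v$, take four labelled points
$$
u_v^1=(v,0,1),\qquad u_v^2=(v,1,0),\qquad u_v^3=(v,1,1),\qquad u_v^4=(0,-v,1).
$$
They satisfy
$$
\det(u_x^1,u_y^2,u_z^3)=x+y-z,\qquad\det(u_x^4,u_y^2,u_z^1)=xy-z. \tag{A.3}
$$
We list the following triples of points:

- For each addition or multiplication equation, the corresponding triple in (A.3).
- For $g_0=1$, the triple $(u^1_{g_0},e_2,f)$.
- For each $v$, the *line triples* $(e_1,e_3,u_v^1)$, $(e_1,e_2,u_v^2)$, $(e_1,f,u_v^3)$, $(e_2,e_3,u_v^4)$.
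- For each $v$, the *copy triples* $(u_v^1,e_2,u_v^3)$, $(e_3,u_v^2,u_v^3)$, $(u_v^4,u_{g_0}^2,u_v^1)$.

At an exact solution, every listed determinant vanishes. For all values in $[-1,1]$, the first two points of each triple have least singular value at least $c$.

**Lemma A.2.** *Suppose we are given points within a small constant distance of those of an exact solution, with every listed determinant at most $\xi'\le c\eta^2$ in absolute value. Then a satisfying assignment can be computed in polynomial time.*

*Proof.* A linear map close to the identity sends the four given frame points to multiples of $e_1,e_2,e_3,f$. Apply it to all points. Rescale them so that the frame is exact, each $u_v^2$ has second coordinate $1$, and each $u_v^1,u_v^3,u_v^4$ has third coordinate $1$. The determinants remain $O(\xi')$.

The line triples put the four points of $v$ within $O(\xi')$ of their stated forms, with four possibly different values of $v$. The triple for $g_0$ and the copy triples force these values to agree within $O(\xi')$. By (A.3), all equations then hold within $O(\xi')$.

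The halving recursion contracts errors, so $g_L=\eta+O(\xi')$ and $z_i^2=\eta^2+O(\xi')$. For small $c$, it follows that $\big||z_i|-\eta\big|\le\eta/10$ for all $i$, and that $|z_{i_1}+z_{i_2}+z_{i_3}+\eta|\le\eta/10$ for each clause. Hence exactly one $z_i$ in each clause is positive. $\square$

#### Lifting to a nonnegative matrix

Write the $q=O(m)$ labelled points as $u_a$. Give each label two *nodes* $t_a,t_a'$, all distinct, from $\{1/(2q),2/(2q),\dots,1\}$. Let $\Gamma(t)=(1,t,\dots,t^6)$. By Lagrange interpolation, the vectors $\Gamma(t)$ at any six nodes have least singular value at least $1/P$.

In $\mathbb R^{16}=\mathbb R^7\oplus\mathbb R^3\oplus\mathbb R^6$, each node $t$ of label $a$ has two *cell vectors*
$$
x_{t,0}=(\Gamma(t),0,0),\qquad x_{t,1}=(\Gamma(t),u_a,0).
$$
Each label $a$ defines a *face* $T=\{t_a,t_a'\}$, with $U_T=\operatorname{span}(u_a)$. Each listed triple $(a,b,c)$ defines two faces, $\{t_a,t_b,t_c\}$ and $\{t_a',t_b',t_c'\}$, both with $U_T=\operatorname{span}(u_a,u_b)$.

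Let $\Pi_T$ be the projection onto the orthogonal complement of $\operatorname{span}\Gamma(T)\oplus U_T\oplus0$. Let $\chi_T\in\mathbb R^7$ be the coefficient vector of the polynomial $\prod_{t\in T}(\,\cdot-t)^2$. With $\sigma=(2q)^{-6}/10$, define the *gene vectors*
$$
y_{T,0}=(\chi_T,0,0)+e_{16},\qquad y_{T,l}=y_{T,0}+\sigma\Pi_Te_l\quad(1\le l\le16).
$$
Call a cell vector and a gene vector *incident* if the node of the first lies in the face of the second. For an exact solution,
$$
x^\top y=0\ \text{ for incident pairs},\qquad x^\top y\ge\sigma\ \text{ otherwise}. \tag{A.4}
$$
The second statement holds because $\chi_T^\top\Gamma(t)\ge10\sigma$ for $t\notin T$, and $\|x\|<4$. All these vectors are bounded and rational. They move by $O(\eta)$ when the solution is replaced by the blank valuation.

**Lemma A.3.** *There is an absolute constant $C_1$ with the following property for large $m$. Suppose we are given vectors $\hat x,\hat y$ within $\zeta\le m^{-C_1}$ of those of an exact solution, with $|\hat x^\top\hat y|\le\xi'\le\eta^2m^{-C_1}$ for all incident pairs. Then a satisfying assignment can be computed in polynomial time.*

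*Proof.* Let $M_T$ have rows $(\hat y_{T,l}-\hat y_{T,0})^\top/\sigma$. Then $\|M_T-\Pi_T\|\le P\zeta$, and $\|M_T\hat x\|\le P\xi'$ whenever the node of $\hat x$ is in $T$.

We use the following consequence of Weyl's inequality. Suppose $M$ is within $P\zeta$ of a matrix whose kernel has dimension $j$ and whose other singular values are at least $1/P$. Then all vectors $v$ with $\|Mv\|\le P\xi'$ lie within $P\xi'$ of one $j$-dimensional subspace.

**Step 1:** (Recovering the points). Let $T=\{t,t'\}$ be the face of label $a$, and put $\Delta_t=\hat x_{t,1}-\hat x_{t,0}$. The kernel of $\Pi_T$ has dimension three. Hence $\hat x_{t,0},\hat x_{t',0},\Delta_{t'},\Delta_t$ lie within $P\xi'$ of a three-dimensional subspace. The first three of these have least singular value at least $1/P$, so least squares gives
$$
\Delta_t=\lambda_1\hat x_{t,0}+\lambda_2\hat x_{t',0}+\lambda_3\Delta_{t'}+O(P\xi').
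$$
Since $\|\Delta_t-\Delta_{t'}\|\le4\zeta$, the coefficients are within $P(\zeta+\xi')$ of $(0,0,1)$.

Set $v_a=\Delta_t-\lambda_1\hat x_{t,0}$. This vector is within $P(\zeta+\xi')$ of $(0,u_a,0)$. It is a bounded combination of the two vectors at $t$, and it is within $P\xi'$ of a bounded combination of the two vectors at $t'$.

**Step 2:** (Recovering the collinearities). Let $T,T'$ be the faces of a listed triple $(a,b,c)$. By Step 1, both $M_T$ and $M_{T'}$ map $v_a,v_b,v_c$ to vectors of norm at most $P\xi'$.

The matrix obtained by stacking $\Pi_T$ and $\Pi_{T'}$ has the two-dimensional kernel $0\oplus U_T\oplus0$. Its other singular values are at least $1/P$, by the bound on $\Gamma$ at the six nodes. So $v_a,v_b,v_c$ lie within $P\xi'$ of a two-dimensional subspace, and their $\mathbb R^3$ components have determinant $O(P\xi')$. Lemma A.2 now applies. $\square$

#### The reduction

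Suppose a polynomial-time estimator attains exponent $\beta+\varepsilon$. Put $n=m^D$, where the constant $D$ is so large that each of the finitely many quantities $P$ below, and $m^{C_1}$, is $o(n^{\min\{\varepsilon,1-\beta\}/4})$. Let $K=\lceil n^{\beta/5}\rceil$ and $B=K^5\asymp n^\beta$. Choose powers of two with
$$
\eta\asymp n^{\beta/2-1-\varepsilon/4},\qquad n^{\beta-2-\varepsilon}\le\xi\le2n^{\beta-2-\varepsilon}.
$$

**Step 1:** (Placing $B$ formulas in one model). At each location $s\in\{1/K,\dots,1\}^5$, place a satisfiable formula together with an exact solution. Use the same labels and nodes at all locations.

Write a vector of $\mathbb R^{16}$ as $(v,a,z)\in\mathbb R^{10}\oplus\mathbb R^5\oplus\mathbb R$, and define
$$
R_s(v,a,z)=\big(v,\ (a-v_1s)/K,\ z-2s^\top a+\|s\|^2v_1\big).
$$
Then $\|R_s\|\le C$ and $\|R_s^{-1}\|\le CK$. The cell types and gene types at location $s$ are
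$$
X=x+(0,s,\|s\|^2),\qquad Y=R_s^\top(y+\xi e_1),
$$
where $x,y$ range over that formula's cell and gene vectors. A cell type at $s'$ satisfies
$$
R_sX=x+\big(0,\ (s'-s)/K,\ \|s'-s\|^2\big).
$$
So within one location, $X^\top Y=\xi+x^\top y$, which is described by (A.4).

Now let $s'\ne s$. The vector $x$ is within $O(\eta)$ of the cell vector with the same index at $s$, so $x^\top y\ge-C\eta$. The last six coordinates of $y$ are within $\sigma$ of $(0,\dots,0,1)$. Also $\|s'-s\|\ge1/K$ and $\eta=o(K^{-2})$. Therefore
$$
X^\top Y\ge\|s'-s\|^2/2. \tag{A.5}
$$

Add sixteen *anchor* cell types $e_1+e_{16}+c_0e_l$ and sixteen anchor gene types $e_1+c_0e_l$. For a small rational constant $c_0$, every inner product involving an anchor is at least $1/4$. The matrices $X_{\rm A}$ and $Y_{\rm A}$ whose rows are the anchors are fixed and invertible.

Let each of $G$ and $H$ choose a uniform anchor with probability $1/2$, and otherwise a uniform location and a uniform type there. All types are bounded, every gene type has norm at least $1/2$, and the anchors bound the second moments from below. So Assumption 3.1 holds with a constant $\kappa_0$.

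Let $\mathcal E$ be the event that a cell and a gene have the same location. It has probability $1/(4B)$. For every $s$,
$$
\frac1B\sum_{s'\ne s}\|s'-s\|^{-4}\le\frac C{K^5}\sum_{j=1}^Kj^4(K/j)^4\le C. \tag{A.6}
$$
By (A.4)–(A.6), $(G,H)\in\mathcal Q_n(\beta,\varepsilon)$.

**Step 2:** (An accurate embedding solves a random formula). With probability $1-o(1)$, each anchor type occurs at least $cn$ times, and every other type at least $n/(PB)$ times. Condition on this event and on $\mathrm{err}\le n^{-\beta-\varepsilon}$.

Choose a uniform location $J$. Then choose a uniform representative row or column for each anchor type and each type at $J$. On average, the rows at $J$ carry at most a fraction $1/B$ of the total error, and the same holds for the columns at $J$. Hence the expected sum of $h^2$ over representative pairs is at most

- $Pn^{-\beta-\varepsilon}$ for the pairs involving an anchor;
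- $Pn^{-\varepsilon}$ for the pairs within $J$.

By Markov's inequality and Lemma B.1(a), with probability $1-o(1)$,
$$
|\hat\theta-\theta|\le Cn^{-\beta/2-\varepsilon/4}\ \text{ on the first set of pairs},\qquad\hat\theta\le2\theta\ \text{ on the second}. \tag{A.7}
$$

Let the subscript ${\rm A}$ index the anchor representatives. For representatives $i,j$ at $J$, define
$$
\hat x_i=R_JY_{\rm A}^{-1}\hat\Theta_{i,\rm A}^\top,\qquad\hat y_j=R_J^{-\top}Y_{\rm A}^\top\hat\Theta_{\rm A,A}^{-1}\hat\Theta_{{\rm A},j}.
$$
By (A.7), $\hat\Theta_{\rm A,A}$ has a bounded inverse. Since $\hat\Theta$ has rank at most $16$, it follows that $\hat x_i^\top\hat y_j=\hat\theta_{ij}$.

With $\Theta$ in place of $\hat\Theta$, the two formulas return $x$ and $y+\xi e_1$. So $\hat x,\hat y$ are within
$$
CKn^{-\beta/2-\varepsilon/4}+\xi\le Cn^{-\varepsilon/4}
$$
of $x,y$. On incident pairs, $0<\hat x^\top\hat y\le2\xi\le C\eta^2n^{-\varepsilon/2}$. Lemma A.3 therefore yields a satisfying assignment for the formula at $J$.

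This procedure succeeds with probability at least $1/2-o(1)$. Its inputs are $\hat\Theta$, the sampled type labels, $J$ and the formula at $J$.

**Step 3:** (Simulating the data without that assignment). Replace the solution at $J$ by the blank valuation when computing $\Theta$, but keep $\theta=\xi$ on incident pairs within $J$. Only non-incident entries in the rows or columns at $J$ change. Each changes by at most $C\eta$, which is $o(\theta)$.

Given the type labels, the squared Hellinger distance between the two laws of $A$ is at most $C\sum\eta^2/\theta_{ij}^2$, summed over the changed entries. By (A.4)–(A.6), its expectation is at most
$$
Cn^2\eta^2\Big(\frac1B+\frac1{\sigma^2B^2}\Big)\le Pn^{-\varepsilon/2}=o(1).
$$
The simulated parameters are rational and at least $\xi$. So the rounded data can be sampled in polynomial time with total variation error $o(1)$. Consequently, the procedure of Step 2 succeeds on simulated data with probability at least $1/3$.

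**Step 4:** (Covering all formulas). Let $\mathcal U$ be any nonempty set of satisfiable formulas of size $m$, each with a chosen satisfying assignment. Draw the $B$ formulas independently and uniformly from $\mathcal U$.

The formula at $J$ is independent of $J$, of the other formulas and their assignments, and of the random bits. By averaging, we can fix all of the latter so that the procedure solves at least a third of $\mathcal U$. The result is a circuit of size polynomial in $m$.

Start with $\mathcal U$ equal to all satisfiable formulas of size $m$, and repeatedly remove those that have been solved. There are $e^{O(m\log m)}$ formulas, so $O(m\log m)$ circuits solve all of them. Running these circuits and checking their outputs decides satisfiability. Hence $\mathrm{NP}\subset\mathrm{P/poly}$. $\square$

### A.4 Proof for Theorem 5.4

**Statistical exponent.** Proposition 5.1 shows that it is at least $1$. For the converse, let $H$ be uniform on $\{\mathbf 1+e_l:l\le k\}$. Let $X_i=S_iX_i'$, where $X_i'\sim H$ and $S_i$ is uniform on $\{1,1+c/\sqrt n\}$. Then $\theta>1$, so this pair belongs to all three classes.

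Reveal $X'$ and $Y$. By Lemma B.1(a), the two candidates for each row are separated by a small positive constant in summed squared Hellinger distance. The $S_i$ are independent a posteriori, and with probability $1-o(1)$ a fixed fraction of them have both posterior probabilities at least $1/4$. Any estimate of a row is a constant distance from one of its two candidates. Hence $\mathrm{err}\ge c/n$ with probability $1-o(1)$.

**Part 1.** Proposition 5.2 attains every exponent below $\beta$. For $\beta<1$, every pair in $\mathcal Q_n(\beta,\varepsilon)$ has $\pi\le n^{-\beta}/2+\kappa_0n^{-2}\le n^{-\beta}$. Apply Proposition 5.3 and let $\varepsilon\downarrow0$. For $\beta=1$, the statistical bound applies.

**Part 2.** We have
$$
\pi=2n^{-2}\int_0^nt\,\mathbb P(1/\theta>t)\,dt\le Cn^{-\min\{\alpha,1\}},
$$
so the exponent is at least $\min\{\alpha,1\}$. For $\alpha<1$, choose $\beta\in(2\alpha/(1+\alpha),1)$, and then $\varepsilon>0$ with $\beta\ge\alpha(2-\beta+\varepsilon)$.

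On $\mathcal Q_n(\beta,\varepsilon)$, the probability $\mathbb P(1/\theta>t)$ vanishes for $t\ge n^{2-\beta+\varepsilon}$. For smaller $t\ge1$, it is at most $n^{-\beta}+\kappa_0t^{-2}\le(1+\kappa_0)t^{-\alpha}$. So Proposition 5.3 applies once $\kappa\ge1+\kappa_0$. Let $\varepsilon\downarrow0$ and $\beta\downarrow2\alpha/(1+\alpha)$.

**Part 3.** If $\gamma\le1/2$, then $\pi\le1/n$. If $\gamma>1$, apply Proposition 5.3 with $\beta=\max\{2-\gamma,0\}+\varepsilon$ and let $\varepsilon\downarrow0$. $\square$

## B Auxiliary results and proofs

**Lemma B.1** (Properties of the three families). *Fix $b<\infty$, and allow constants to depend on $b$. For $0<\theta\le b$ and $A\sim f_\theta$, the following hold.*

*(a) $h^2(\theta,\theta')\asymp\min\{1,\log^2(\theta'/\theta)\}$ for all $\theta'>0$.*

*(b) $\mathbb Ee^{\theta|A|/2}\le C$. The score $S=\theta\ell'(A,\theta)$ satisfies $\mathbb Ee^{vS}\le e^{Cv^2}$ for $|v|\le c$.*

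*(c) $0\le\theta^2\ell''(a,\theta)\le C(1+|a|\theta)^2$ and $-C\le\ell(a,\theta)\le C(1+|a|\theta)^2+C|\log\theta|$. Here $a\ge0$ for the first two families.*

*(d) There is a statistic $\varphi(A)\in[0,1]$ whose mean $\psi$ satisfies $c\le\psi'\le C$ on $[0,b]$.*

*Proof.* (a) Put $x=\log(\theta'/\theta)$. For the exponential family, $1-h^2=\operatorname{sech}(x/2)$. For the curved Gaussian,
$$
1-h^2=(\operatorname{sech}x)^{1/2}\exp\{-\tau^2(1-\operatorname{sech}x)/4\}.
$$
For both the exponential and the negative binomial,
$$
-\log(1-h^2)=\tfrac12\int\ell''(t)\operatorname{dist}(t,\{\theta,\theta'\})\,dt,
$$
integrated between $\theta$ and $\theta'$. This quantity increases as $\theta'$ moves away from $\theta$. The negative binomial has $\ell''(t)=r/(4\sinh^2(t/2))$, which is at most $r/t^2$ everywhere and at least $c/t^2$ on $(0,eb]$. Its claim follows by comparison with the exponential.

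(b) The law of $\theta A$ is standard exponential in the exponential family and $N(1,\tau^{-2})$ in the curved Gaussian family. For the negative binomial, $\mathbb Ee^{\theta A/2}=(1+e^{-\theta/2})^r$. In each case $S$ is centered and uniformly sub-exponential.

(c) This follows from the formulas for $\ell$, using $\theta e^{-\theta}\le1-e^{-\theta}\le1$.

(d) For the exponential and curved Gaussian families, take $\varphi(a)=\mathbf 1\{a\le1\}$. Then $\psi(\theta)$ equals $1-e^{-\theta}$ and $\Phi(\tau(\theta-1))$ respectively, where $\Phi$ is the standard normal distribution function. For the negative binomial, take $\varphi(0)=1$ and $\varphi(a)=1-a/(a+r-1)$ for $a\ge1$. Since $f_\theta(a)\,a/(a+r-1)=e^{-\theta}f_\theta(a-1)$, we get $\psi(\theta)=1-e^{-\theta}$. $\square$

**Fact B.2** (Published results used above).

*(a) (Warren, 1968; Pollack and Roy, 1993.) Any $s$ real polynomials of degree at most two in $v$ variables realize at most $(Cs)^v$ sign patterns in $\{-,0,+\}^s$, where $C$ is an absolute constant.*

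*(b) (Wedin, 1972.) Let $\Theta$ have rank $k$, and let $V,\bar V$ contain the top $k$ right singular vectors of $\Theta,\bar\Theta$. Then $\|\bar V-VO\|_F\le C\|\bar\Theta-\Theta\|_F/\sigma_k(\Theta)$ for some orthogonal matrix $O$.*

*(c) (Schaefer, 1978.) Given a list of triples of Boolean variables, it is NP-complete to decide whether some assignment makes exactly one variable true in every triple. By padding, the numbers of variables and triples may be taken equal.*
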